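# Faster exact algorithms for computing Fisher's market equilibrium under spending constraint utilities

Claude

*Autonomous unpublished manuscript*

We study Fisher's market model in which the utility of a buyer for a good is a piecewise-linear, concave function of the money she spends on it. Let $n$ be the number of buyers and goods, $m$ the number of linear segments, and $W$ the total money. If the amounts of money and the budgets of the segments are integers, we compute an exact equilibrium in $mn\log^{O(1)}(mW)$ expected arithmetic operations, whatever the size of the rational utilities. For arbitrary rational data, we compute an $\epsilon$-approximate equilibrium in $mn\log^{O(1)}(m/\epsilon)$ expected operations, and an exact equilibrium deterministically in $O(m(m+n\log n)\log m)$ operations. Earlier bounds are $O(m(m+n\log n)\log(n/\epsilon))$ for an approximate equilibrium, due to Nguyen and Imai[4], and $O(mn^3+m^2(m+n\log n)\log m)$ for an exact one, due to Végh[7].

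## 1. Introduction

In Fisher's market model (see[1]), buyers bring fixed amounts of money to a market of divisible goods. Prices are in equilibrium if every buyer can take a bundle that is best for her and every good is exactly sold. For linear utilities, Devanur, Papadimitriou, Saberi and Vazirani[2] gave a combinatorial polynomial time algorithm, and Orlin[3] gave a strongly polynomial one.

Nguyen and Imai[4] added a budget for each pair of a buyer and a good. They extended Orlin's scaling method to find an $\epsilon$-approximate equilibrium in $O((m+n)(m+n\log n)\log(n/\epsilon))$ time. They asked for an exact solution, and for an extension to several segments per pair.

That extension is the *spending constraint* model, which Vazirani[5] solved exactly in weakly polynomial time. Birnbaum, Devanur and Xiao[6] wrote it as a convex cost flow problem. Végh[7] used this form to obtain the strongly polynomial bound $O(mn^3+m^2(m+n\log n)\log m)$. Wang[8] gave another strongly polynomial algorithm, whose bound is also cubic in $m$. Jiang, Lee, Song and Wong[9] obtained $O(mn^2\log(nU))$ by cutting planes, where $U$ bounds the integral data.

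Approximate solutions of the convex program can be found faster. Chen et al.[10] need $m^{1+o(1)}$ time when the data and the accuracy are quasi-polynomial. Jiang, Li, Sidford and Zhang[11] solve programs of this type in $\tilde O(m+n\sqrt m)$ time, multiplied by logarithmic factors in the data and the accuracy. However, exact prices, and also the exact bang-per-buck conditions required in[4], can depend on about $n\log U$ digits. Even at a cost linear in the number of digits, the latter method would take $\tilde O((mn+n^2\sqrt m)\log U)$ operations.

We prove three bounds on the number of arithmetic operations (Theorem 10). Each allows any number of segments per pair.

- If money and budgets are integral, an exact equilibrium is found in $mn\log^{O(1)}(mW)$ expected operations. For $W$ polynomial in $m$, this improves on[9] by a factor of $n$, up to logarithms. The bound does not depend on the utilities.
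- For all rational data, an $\epsilon$-approximate equilibrium (Section 1.1) is found in $mn\log^{O(1)}(m/\epsilon)$ expected operations. As in[4], the bang-per-buck conditions are exact and the bound is independent of the data, but $m^2$ is replaced by $mn$.
- For all rational data, an exact equilibrium is found deterministically in $O(m(m+n\log n)\log m)$ operations. This removes $\epsilon$ from the bound of[4], improves on[7] by a factor of at least $m$, and matches Orlin's bound[12] for minimum cost flow.

The methods build on earlier ideas. Scaling with contraction, and charging augmentations to nodes that will soon be contracted, come from Orlin[3, 12]. Jumps of the scaling parameter appear in[3, 7]. Arcs are frozen as in Tardos[13] and Goldberg and Tarjan[14]. We choose the potentials for this from a random forest, in the spirit of[15], and measure progress by the potential of Hart and Mas-Colell[16]. The treatment of convex costs combines piecewise-linear approximation[17] with iterative refinement[18]. The monotonicity in Lemma 8 is modelled on steepest descent for M-convex functions[19].

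### 1.1 Description of the model under spending constraint utilities

There are a set $B$ of buyers, a set $G$ of goods with one unit of each, and a set $S$ of *segments*. Buyer $i$ has money $e_i>0$. A segment $s$ belongs to one buyer $i$ and one good $j$, and we write $s\in S_i$ and $s\in S_j$. It has a utility coefficient $U_s>0$ and a *budget* $t_s>0$. Spending $x_s\in[0,t_s]$ on it at price $p_j$ gives utility $U_sx_s/p_j$. The model of[4] has at most one segment per pair.

All data are rational. Put $n=|B|+|G|$, $m=|S|\ge2$ and $W=\sum_i e_i$. As in[4], every good has a segment and $\sum_{s\in S_i}t_s\ge e_i$ for every buyer. Thus $n\le 2m$.

A pair $(p,x)$ with $p>0$ is an *equilibrium* if it satisfies the following.

(1) *Budget constraints*: $0\le x_s\le t_s$ for all $s$.

(2) *Bang-per-buck constraints*: there are numbers $\beta_i>0$ such that, for $s\in S_i\cap S_j$, $x_s<t_s$ implies $U_s\beta_i\le p_j$, and $x_s>0$ implies $U_s\beta_i\ge p_j$.

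(3) *Cash constraints*: $\sum_{s\in S_i}x_s=e_i$ for all $i$.

(4) *Clearing constraints*: $\sum_{s\in S_j}x_s=p_j$ for all $j$.

An equilibrium exists. Indeed, minimize $\sum_j(p_j\ln p_j-p_j)-\sum_s x_s\ln U_s$ subject to (1), (3) and (4), as in[6]. Some feasible point has $p>0$, and the derivative at $p_j=0$ is $-\infty$, so a minimizer has $p>0$. Its optimality conditions are (2).

We call $(p,x)$ an *$\epsilon$-approximate equilibrium* if $p>0$, (1) and (2) hold, and
$$\sum_{i}\Big|e_i-\sum_{s\in S_i}x_s\Big|+\sum_j\Big|p_j-\sum_{s\in S_j}x_s\Big|\le\epsilon W .$$
In[4], each constraint in (1), (3) and (4) may instead have a one-sided error below $\epsilon\sum_jp_j$.

We lower every budget above $2W$ to $2W$. This is harmless, since all our outputs have $x_s<2W$.

### 1.2 Description of the model of computation

Time means the number of additions, subtractions, multiplications, divisions, comparisons and random bits. All numbers will have length polynomial in the input length. They can be longer than those in[9], and we make no comparison of bit complexity. Our randomized algorithms always return a correct answer.

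We use Dijkstra's algorithm with Fibonacci heaps[20], the $O(mn\log n)$ maximum flow algorithm[21], and two further results.

**Fact A** (Wice[22], Theorem 2.1). Suppose a minimum cost flow problem has $N$ nodes, $M$ arcs, and integral costs, capacities and supplies of absolute value at most $C$. In $(N+M)\log^{O(1)}(N+C)$ expected time, one can find an integral optimal flow with integral optimal potentials, or detect infeasibility.

**Fact B** (Overmars and van Leeuwen[23]). The upper envelope of at most $r$ lines can be kept in a search tree under insertions and deletions, in $O(\log^2r)$ time per update. Its lowest point over $[0,\infty)$ is then found by binary search.

Fact A is from a recent preprint. The almost-linear algorithm of[10] can replace it, at the cost of a factor $m^{o(1)}$ in our first two bounds. (Potentials are then read off a second flow, which sends one unit from a new source to every node of the residual network.) The third bound does not use Fact A.

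## 2. The algorithm

### 2.1 Overview of the algorithm

Scaling is slow in[4] because every halving of the parameter $\Delta$ can disturb all $m$ budgets. We therefore remove the budgets before scaling.

First we find an initial solution that satisfies (1) and (2) exactly and has total error at most $1/4$ in (3) and (4). This takes about $n$ calls of Fact A, up to logarithms. If budgets are integral, it shows for each segment that one of its two bounds can be dropped. What remains is a network without capacities on only $n$ nodes.

Then we solve that network exactly by scaling, with $O(n\log m)$ shortest path computations in total. For the deterministic bound we skip the first stage and give each segment a node of its own.

### 2.2 The residual network

A *network* is a directed multigraph without loops. Each arc $a$ has a *rate* $\gamma_a>0$ and a capacity $t_a\in(0,\infty]$. Each node $v$ has a supply $b_v$ of any sign and a weight $w_v\ge0$. A node is *elastic* if $w_v>0$ and *rigid* otherwise.

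A *flow* is a vector $x$ with $0\le x\le t$, and $z_v$ denotes its net inflow at $v$. Rates do not multiply the flow. The residual network $\mathcal N(x)$ has two types of arcs for $a=(u,v)$:

- a *forward arc* $(u,v)$ of rate $\gamma_a$, if $x_a<t_a$;
- a *backward arc* $(v,u)$ of rate $1/\gamma_a$, if $x_a>0$.

A vector $y>0$ of *labels* *fits* $x$ if $y_v\ge\gamma y_u$ for every residual arc $(u,v)$ of rate $\gamma$. An arc is *tight* if equality holds. The *excess* of $v$ is
$$\mathrm{ex}_v=b_v+z_v-w_vy_v .$$
A *solution* is a fitting pair $(x,y)$ with all excesses zero.

The *market network* has node set $B\cup G$ and, for each segment, an arc $(i,j)$ of rate $U_s$ and capacity $t_s$. It has $(b_i,w_i)=(e_i,0)$ and $(b_j,w_j)=(0,1)$. Its solutions are the equilibria, with $y_i=\beta_i$ and $y_j=p_j$.

**Lemma 1.** *Suppose a network has a solution. All solutions have the same net inflows $z^*$, and hence the same labels at elastic nodes. If $y$ fits $x$, put*
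$$Z=\{v:|z_v-z_v^*|\le|\mathrm{ex}_v|\},\qquad P=\sum_{v\in Z}|z_v-z^*_v| .$$
*Then $\|z-z^*\|_1\le2P$, and some solution $(x^*,y^*)$ has $\|x-x^*\|_\infty\le P$.*

*Proof.* Take any solution $(x^*,y^*)$ and define $z^*$ from it. Decompose $x^*-x$ conformally into paths and cycles. Each lies in $\mathcal N(x)$ and its reverse lies in $\mathcal N(x^*)$. So the ratio $y_v/y^*_v$ does not decrease along it.

A path goes from a node $u$ with $z_u>z_u^*$ to a node $v$ with $z_v<z_v^*$. At every node, $z-z^*=\mathrm{ex}+w(y-y^*)$. If $y_u\le y_u^*$, this gives $u\in Z$. Otherwise $y_v>y_v^*$, and it gives $v\in Z$. Thus every path has an end in $Z$, and the total amount $\|z-z^*\|_1/2$ on the paths is at most $P$.

On a cycle the ratio is constant, so its arcs are tight for $y^*$. Removing the cycles from $x^*$ therefore leaves a solution within distance $P$ of $x$. Finally, if $(x,y)$ is itself a solution, then $P=0$ and $z=z^*$. □

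### 2.3 The initial solution

In Sections 2.3.1 and 2.3.2, money and budgets are integral.

#### 2.3.1 Linear costs

Consider a network with $N\ge2$ nodes, all rigid, and $M$ arcs, with integral supplies and finite integral capacities. Call a flow *feasible* if $b+z=0$, and suppose one exists. A solution is a minimum cost feasible flow for the costs $c_a=-\ln\gamma_a$, with optimal potentials $\pi=\ln y$. These costs are not integers, so Fact A does not apply directly.

The reduced cost of $a=(u,v)$ is $c_a^\pi=c_a+\pi_v-\pi_u$, and that of its backward arc is $-c_a^\pi$. We say $(x,\pi)$ has *error at most $\lambda$* if $x$ is feasible and all residual arcs have reduced cost at least $-\lambda$. For the analysis, fix an optimal pair $(x^*,\pi^*)$ and put $r_a=|c_a^{\pi^*}|$.

**Lemma 2.** *Let $(x,\pi)$ have error at most $\lambda$. Let $E$ be a set of residual arcs that contains all those of reduced cost at most $N\lambda$ and none of reduced cost above $2N\lambda$. Call an arc loose if its forward or backward arc lies on a directed cycle of $E$. If $a$ is not loose, then $x_a=x_a^*$. If $a$ is loose, then $r_a\le3N^2\lambda$.*

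*Proof.* Decompose $x^*-x$ conformally into simple cycles of $\mathcal N(x)$. On such a cycle all $\pi^*$-reduced costs are at most $0$, and all $\pi$-reduced costs are at least $-\lambda$. The two sums are equal. So each $\pi$-reduced cost on it is at most $N\lambda$, which proves the first claim. Likewise each $\pi^*$-reduced cost on it is at least $-N\lambda$.

A residual arc on none of these cycles is also residual for $x^*$. Hence every arc of $\mathcal N(x)$ has $\pi^*$-reduced cost at least $-N\lambda$. A simple cycle of $E$ costs at most $2N^2\lambda$, so each of its arcs has $\pi^*$-reduced cost in $[-N\lambda,3N^2\lambda]$. □

To *freeze* an arc is to fix its flow, delete it, and adjust the supplies at its ends.

**Algorithm 1. Procedure SampleAndFreeze**

Input: A network as above.
Output: A solution with integral flow.

Let $A$ be the set of unfrozen arcs. While $A\ne\emptyset$, perform the following *round*.

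1. Scan $A$ in uniformly random order. Build a forest $T$ by taking each arc that closes no undirected cycle. Choose $\pi$ with $c^\pi=0$ on $T$.
2. Find the least $\lambda\in\{0\}\cup\{|c_a^\pi|:a\in A\}$ for which some integral $x$ makes $(x,\pi)$ have error at most $\lambda$. If $\lambda=0$, freeze all arcs at $x$ and end the round.
3. Freeze at $x_a$ every arc with $|c_a^\pi|>N\lambda$.
4. Put $\eta=\lambda/(4N^3)$. Solve the remaining problem for the costs $\lfloor c_a^\pi/\eta\rfloor$ by Fact A. Let $x'$ and $\sigma$ be the flow and the potentials.
5. Let $E$ consist of the residual arcs of $x'$ whose integral reduced cost under $\sigma$ is at most $N+1$. Freeze at $x'_a$ every arc that is not loose for $E$.

Finally, compute labels by the Bellman–Ford algorithm.

Step 2 is a binary search. To test $\lambda$, empty the arcs with $c^\pi_a>\lambda$, fill those with $c^\pi_a<-\lambda$, and check feasibility by Fact A.

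**Lemma 3.** *SampleAndFreeze is correct. Each round freezes every arc with $r_a\ge\rho$, where $\rho=\max_{a\in T}r_a$.*

*Proof.* Suppose all frozen values so far agree with $x^*$. Then $(x^*,\pi^*)$ is optimal for the remaining problem. If $\lambda=0$, so is $x$, and both claims hold.

Let $\lambda>0$. An arc frozen in Step 3 has only one residual arc, and its reduced cost is above $N\lambda$. So $x_a=x_a^*$ by Lemma 2, with the smallest allowed $E$. In Step 5, $(x',\pi+\eta\sigma)$ has error at most $\eta$, and $E$ satisfies Lemma 2 for $\eta$. So these frozen values also agree with $x^*$, and every surviving arc has $r_a\le3N^2\eta=3\lambda/(4N)$.

The ends of any arc of $A$ are joined by a path in $T$, so $|c_a^\pi-c_a^{\pi^*}|\le N\rho$. Thus $(x^*,\pi)$ has error at most $N\rho$, and $\lambda\le N\rho$. Every surviving arc therefore has $r_a\le3\rho/4<\rho$. □

#### 2.3.2 Convex costs

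Put $K=6400n^3W$ and $V=KW$. Multiply all money and budgets by $K$, and let $X$ be the set of allocations that then satisfy (1) and (3). For $x\in X$, the money $z_j$ spent on good $j$ lies in $[0,V]$. Define
$$g(z)=\int_0^z\ln(1+\xi)\,d\xi,\qquad F(x)=\sum_jg(z_j)-\sum_sx_s\ln U_s .$$

Given an integer $z\in[0,V]$, cut $[0,V+1]$ into *pieces* at those of the points $z,z\pm1,z\pm2,z\pm4,\dots$ that lie in it. For a piece, let $q$ be its end farther from $z$. If the piece contains $z+r$, then
$$|q-z|\le\max(1,2|r|).\tag{5}$$

The *model* $\hat g$ around $z$ is the continuous function with $\hat g(z)=g(z)$ and slope $\ln(1+q)$ on each piece. Its slopes strictly increase, and $\hat g\ge g$. Moreover,
$$\hat g(z+r/2)\le\tfrac12\big(g(z)+g(z+r)\big)+\tfrac12\qquad\text{if }z+r\in[0,V].\tag{6}$$
To see this for $r>0$, note that (5) gives $\hat g'(z+\xi)\le g'(z+2\xi)$ for $\xi\ge1/2$. For $\xi<1/2$ the same holds with additive error $1$, since $g''\le1$. Now integrate over $[0,r/2]$. For $r<0$, use $\hat g'(z-\xi)\ge g'(z-2\xi)$ in the same way.

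For integral $x\in X$, let $\hat F$ be $F$ with each $g$ replaced by its model around $z_j$. Minimizing $\hat F$ over $X$ is a problem as in Section 2.3.1. Make all nodes of the scaled market network rigid, and add a node $o$ of supply $-V$. For each piece of good $j$, add an arc $(j,o)$ of rate $1/(1+q)$ whose capacity is the length of the piece. Here $N=n+1$ and $M=m+O(n\log V)$.

**Algorithm 2. Procedure InitialSolution**

Input: A market with integral money and budgets.
Output: A fitting pair in the market network.

1. Form $x\in X$ by letting each buyer fill her segments in decreasing order of $U_s$.
2. Repeat $\lceil2\log_2V\rceil+1$ times: build the network of $\hat F$ around $x$, and replace $(x,y)$ by the output of SampleAndFreeze, scaled so that $y_o=1$.
3. Return $(x/K,y/K)$, restricted to the market network.

**Lemma 4.** *The output of InitialSolution satisfies $\sum_v|\mathrm{ex}_v|\le1/4$.*

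*Proof.* Let $x^\circ$ minimize $F$ over $X$, and call $F(x)-F(x^\circ)$ the gap of $x$. The first $x$ minimizes the linear part of $F$, so its gap is at most $V\ln(1+V)\le V^2$. If $x'$ is the iterate after $x$, then (6) gives
$$F(x')\le\hat F(x')\le\hat F\big(\tfrac12(x+x^\circ)\big)\le\tfrac12\big(F(x)+F(x^\circ)\big)+\tfrac n2 .$$
Hence the last two iterates $x,x'$ have gaps at most $n+1\le2n$.

Since $g''\ge1/(2V)$ on $[0,V]$, the gap of $x$ is at least $\sum_j(z_j-z_j^\circ)^2/(4V)$, and likewise for $x'$. Therefore $\delta_j=|z'_j-z_j|\le6\sqrt{nV}$.

The last flow fills the pieces of $j$ from left to right. The piece just to the right of $z_j'$ is not full, so $y_j\le1+q$ for this piece. If $z'_j>0$, the piece just to the left is not empty, so $y_j\ge1+q$ for that piece. If $z'_j=0$, then $y_j>z'_j$. By (5), both pieces have $|q-z_j'|\le3\delta_j+1$. Thus
$$|y_j-z'_j|\le3\delta_j+2\le20\sqrt{nV}.$$
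Buyers have zero excess. After division by $K$, the total is at most $20n\sqrt{nW/K}=1/4$. □

#### 2.3.3 Removing the budgets

Call a network *reduced* if all its capacities are infinite, its elastic nodes are the goods, and it has a solution whose labels on the goods are the equilibrium prices.

**Lemma 5.** *(a) From the output of InitialSolution, a reduced network with $n$ nodes and $m$ arcs can be built in $O(m)$ time.*

*(b) For any rational data, a reduced network with $n+m$ nodes and $2m$ arcs can be built in $O(m)$ time.*

*Proof.* (a) By Lemmas 1 and 4, some equilibrium has $\|x-x^*\|_\infty\le1/4$. Recall that $t_s\ge1$.

If $x_s\le t_s/2$, then $x_s^*<t_s$, and we drop the capacity of $s$. Otherwise $x_s^*>0$. We then replace $s$ by an arc $(j,i)$ of rate $1/U_s$ and infinite capacity, move supply $t_s$ from $i$ to $j$, and let the new arc carry $t_s-x^*_s$. Neither change alters the residual network of the equilibrium or its excesses.

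(b) Replace each segment by a rigid node $s$ of supply $t_s$, with an arc $(s,j)$ of rate $U_s$ and an arc $(s,i)$ of rate $1$. Subtract $t_s$ from $b_i$. An equilibrium gives a solution in which these arcs carry $x_s$ and $t_s-x_s$, and $y_s=\min(\beta_i,p_j/U_s)$. □

### 2.4 Modify a flow to a Δ-optimal flow

From now on, all capacities are infinite and the network has a solution. Let $\nu$ and $\mu$ be the numbers of nodes and arcs before any contraction. In both cases of Lemma 5, $n\le\nu\le2\mu$.

#### 2.4.1 Best paths and augmentations

Call $x$ *admissible* if some labels $y$ fit it. We always store such labels. Let $\Gamma_{uv}$ be the largest product of rates on a path from $u$ to $v$ in $\mathcal N(x)$, with $\Gamma_{uu}=1$, and $\Gamma_{uv}=0$ if there is no path.

The adjusted rates $\gamma y_u/y_v$ are at most $1$. So for any vector $\ell\ge0$, one multiplicative run of Dijkstra's algorithm finds all values
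$$d_v=\max_u\ell_u\Gamma_{uv}$$
together with best paths. We call this, or its analogue on the reversed network, a *search*. Note that $d$ is the least vector with $d\ge\ell$ and $d_v\ge\gamma d_u$ on all residual arcs.

Suppose the entries of $x$ are multiples of $\Delta$. An *augmentation* from $u$ to $v$ sends $\Delta$ along a best path from $u$ to $v$. The new flow is admissible. Indeed, take $d_k=\Gamma_{uk}$ and $\theta=\min\{d_k/y_k:d_k>0\}$. Then $\max(d,\theta y)$ fits $x$ and makes the path tight. To keep numbers short, we then replace the labels by the result of a search with $\ell\equiv1$.

#### 2.4.2 Balanced flows

A flow is *$\tau$-balanced* if some fitting labels give $|\mathrm{ex}_v|\le\tau$ for all $v$. Write $h_v=b_v+z_v$. For elastic $v$, put
$$L_v=(h_v-\tau)/w_v,\qquad H_v=(h_v+\tau)/w_v .$$

**Lemma 6.** *An admissible flow is $\tau$-balanced if the following two conditions hold.*

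*(R) $h_v>-\tau$ for all $v$, and $h_v<\tau$ for all rigid $v$.*

*(E) $L_u\Gamma_{uv}\le H_v$ for all elastic $u,v$.*

*Proof.* Take $\ell_u=\max(L_u,0)$ at elastic nodes and $\ell_u=0$ elsewhere. At elastic nodes, $H_v>0$ and $L_v\le d_v\le H_v$. For small $\theta>0$, the labels $\max(d,\theta y)$ fit $x$ and satisfy the same bounds. Rigid nodes are covered by (R). □

For a scaling parameter $\Delta$, we set $\tau=(1-\frac1{2\nu})\Delta$. A flow is *$\Delta$-optimal* if it is $\tau$-balanced and its entries are multiples of $\Delta$. A node is *active* if $|z_v^*|\ge\Delta/(2\nu)$. Activity is used only in the analysis.

**Lemma 7.** *Let $x$ be $\Delta$-optimal, and let $k$ nodes be active. Then $\|z-z^*\|_1\le2\min(k+1,\nu)\Delta$, and some solution has $\|x-x^*\|_\infty<\nu\Delta$.*

*Proof.* In Lemma 1, each term of $P$ is at most $\tau<\Delta$, so $P<\nu\Delta$. If $v\in Z$ is not active, then $|z_v|\le\tau+|z_v^*|<\Delta$. So $z_v=0$, and its term is below $\Delta/(2\nu)$. Hence $P\le(k+1)\Delta$. □

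#### 2.4.3 Algorithm 3. Procedure RepairAndExchange

Input: An admissible flow whose entries are multiples of $\Delta$.
Output: A $\Delta$-optimal flow.

1. While some $v$ has $h_v\le-\tau$: find $u$ with $\Gamma_{uv}>0$ and $h_u\ge\tau/\nu$, and augment from $u$ to $v$.
2. While some rigid $u$ has $h_u\ge\tau$: find $v$ with $\Gamma_{uv}>0$ that is elastic or has $h_v\le-\tau/\nu$, and augment from $u$ to $v$.
3. While (E) fails: find elastic $u,v$ maximizing $L_u\Gamma_{uv}/H_v$, and augment from $u$ to $v$.

Each iteration takes $O(1)$ searches. Step 3 uses the vector $\ell$ from Lemma 6 and maximizes $d_v/H_v$.

**Lemma 8.** *RepairAndExchange is correct. It makes $O(1+k+D/\Delta)$ augmentations, where $k$ is the number of active nodes and $D=\|z-z^*\|_1$ for the input.*

*Proof.* We first show that the required nodes exist. In Step 1, let $Q$ be the set of nodes that reach $v$. No arc enters $Q$ and no flow leaves it, so $z(Q)=0\ge z^*(Q)$. Hence $h(Q)\ge\sum_{u\in Q}w_uy_u^*\ge0$, and some $u\in Q$ has $h_u\ge\tau/\nu$.

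In Step 2, let $Q$ be the set reachable from $u$. Now $z(Q)=0\le z^*(Q)$. If all of $Q$ is rigid, then $h(Q)\le0$, and some $v\in Q$ has $h_v\le-\tau/\nu$.

Since $\tau/\nu>\Delta-\tau$, these steps never create or worsen a violation of (R). A violating node has $|z_v-z_v^*|\ge|h_v|\ge\tau$ and needs at most $2|h_v|/\Delta$ augmentations. So Steps 1 and 2 make at most $2D/\Delta$ augmentations. They end with (R) true and $\|z-z^*\|_1\le5D$.

Step 3 preserves (R), because its source has $h_u>\tau$. We claim that no node is both a source and a sink during this step. Consider an augmentation from $u$ to $v$, and mark values after it with primes. Since $2\tau\ge\Delta$,
$$H_u'\ge L_u,\qquad L_v'\le H_v .$$

By the maximal choice, $d_v=L_u\Gamma_{uv}>H_v$. It follows that $d_u=L_u$ and that the path is tight for $d$. So $d$ satisfies the inequalities of the new residual network, and $d\ge\ell'$. Hence $d'\le d$, and in particular $d'_u\le H'_u$. This inequality at $u$ persists while $u$ is not an end of an augmentation, and it is renewed whenever $u$ is a source. A sink must violate it, so $u$ is never a sink later.

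For the other order, put $\bar d_k=\max\{\Gamma_{kj}/H_j:j\text{ elastic}\}$. By the maximal choice, $\bar d_u=\Gamma_{uv}/H_v>1/L_u\ge1/H_u'$. So $\bar d_v=1/H_v$ and the path is tight for $\bar d$. As before, $\bar d'\le\bar d$, and hence $L_v'\bar d'_v\le1$. This inequality persists in the same way, and a source must violate it. The claim follows.

Step 3 terminates, since a source only loses flow and needs $h_u>\tau$. By Lemma 6, the final flow is $\Delta$-optimal. By the claim, the number of augmentations in Step 3 equals the $\ell_1$-change of $z$ divided by $2\Delta$. By Lemma 7, that change is at most $5D+2(k+1)\Delta$. □

### 2.5 Contract arcs and choose the next Δ

Let $x$ be $\Delta$-optimal. By Lemma 7, one solution is positive on all arcs with $x_a\ge\nu\Delta$, so these arcs are tight for it. They are also tight for the stored labels. We contract them one at a time.

Contracting $a=(u,v)$ creates a new node $c$, standing for $y_u=y_c$ and $y_v=\gamma_ay_c$, with
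$$b_c=b_u+b_v,\qquad w_c=w_u+\gamma_aw_v .$$
Rates of arcs leaving $v$ are multiplied by $\gamma_a$, and those of arcs entering $v$ are divided by $\gamma_a$. Loops have rate at most $1$ and are deleted.

The flow stays admissible, and the solution above gives a solution of the new network. By Lemma 1, $z_c^*=z_u^*+z_v^*$, and $z^*$ is unchanged elsewhere. So $\|z-z^*\|_1$ does not increase. The elastic labels of the new network determine those of the old one.

To skip useless phases, define in the current network
$$\tau^*=\inf\{\tau>0:\text{the zero flow is }\tau\text{-balanced}\}.$$
The labels of a solution fit the zero flow, with excesses $-z_v^*$. Hence
$$\tau^*\le\max_v|z_v^*|.\tag{7}$$
If $\tau^*=0$, then Lemma 1 gives $z^*=0$, so $y_v^*=b_v/w_v$ at elastic nodes.

We maintain $\tau^*$ as follows. When a node $c$ is created, two searches for the zero flow find all values $\Gamma_{uc}$ and $\Gamma_{cv}$. We store them as $\Gamma^c_{uc}$ and $\Gamma^c_{cv}$ and never update them. Original nodes are created at the start. Put
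$$\phi_c(\xi)=\max\Big\{|b_c-w_c\xi|,\ \max_u\big(b_u-w_u\xi/\Gamma^c_{uc}\big),\ \max_v\big(w_v\Gamma^c_{cv}\xi-b_v\big)\Big\}.$$
Here $u$ and $v$ range over the elastic nodes that have a positive stored value and have not since been contracted. Let $\tau_c=\min_{\xi\ge0}\phi_c(\xi)$.

**Lemma 9.** *$\tau^*=\max_c\tau_c$, where $c$ ranges over the current nodes.*

*Proof.* Let $y$ fit the zero flow. Undoing contractions extends $y$ to labels that fit the zero flow in every earlier network. So $y_c\ge\Gamma^c_{uc}y_u$ and $y_v\ge\Gamma^c_{cv}y_c$. This gives $\phi_c(y_c)\le\max_v|b_v-w_vy_v|$, and therefore $\tau_c\le\tau^*$.

Conversely, let $\tau>\max_c\tau_c$. The first term of each $\phi_c$ gives (R) for the zero flow. For (E), take a best path between elastic nodes $u$ and $v$, and let $c$ be a most recently created node on it. The path existed with the same rates when $c$ was created, so $\Gamma_{uv}\le\Gamma^c_{uc}\Gamma^c_{cv}$.

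If $\xi$ minimizes $\phi_c$, then $L_u\le\xi/\Gamma^c_{uc}$ and $\Gamma^c_{cv}\xi\le H_v$. Hence $L_u\Gamma_{uv}\le H_v$. Lemma 6 gives $\tau^*\le\tau$. □

### 2.6 Algorithm 4. ScalingAlgorithm

Input: A reduced network from Lemma 5.
Output: An equilibrium.

1. Set $x:=0$ and $\Delta:=\infty$. Find fitting labels by the Bellman–Ford algorithm, and compute $\tau^*$.
2. While $\tau^*>0$, perform the following *phase*.
   - If $2\tau^*<\Delta/2$, set $\Delta:=2\tau^*$ and $x:=0$. Otherwise set $\Delta:=\Delta/2$.
   - Replace $x$ by the output of RepairAndExchange.
   - Contract the arcs with $x_a\ge\nu\Delta$, and update $\tau^*$.
3. Give each elastic node the label $b_v/w_v$. Undo the contractions to obtain $p$.
4. For each buyer, let $\beta_i$ be the least number such that her segments with $p_j/U_s\le\beta_i$ have total budget at least $e_i$. Fill those with $p_j/U_s<\beta_i$, and empty those with $p_j/U_s>\beta_i$. Satisfy (3) and (4) by a maximum flow on the other segments.

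By Section 2.5, Step 3 yields the equilibrium prices. At these prices, every optimal bundle fills and empties segments as in Step 4. So the required flow exists, and the output is an equilibrium.

### 2.7 Running time and proof

**Theorem 10.** *Consider a market as in Section 1.1, with time counted as in Section 1.2.*

*(a) If all $e_i$ and $t_s$ are integers, an exact equilibrium can be computed in $mn\log^{O(1)}(mW)$ expected time.*

*(b) For all rational data and rational $0<\epsilon<1$, an $\epsilon$-approximate equilibrium can be computed in $mn\log^{O(1)}(m/\epsilon)$ expected time.*

*(c) For all rational data, an exact equilibrium can be computed by a deterministic strongly polynomial algorithm in $O(m(m+n\log n)\log m)$ time.*

The proof has five parts. Two count the iterations of the procedures, two bound their running times, and the last puts them together.

*Proof of the number of rounds in SampleAndFreeze.* We show that the expected number of rounds is at most $2+2N\ln M$.

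Give the arcs independent uniform keys in $[0,1]$. For an arc set $A$, let $T(A)$ be the forest built in the order of the keys, and let $A[\theta]$ be the set of its arcs with key at most $\theta$. Let $\mathrm{rk}$ denote the size of a spanning forest, and put
$$\Phi(A)=\int_0^1\mathbb E\big[\mathrm{rk}\,A[\theta]\big]\,\frac{d\theta}{\theta}.$$
This function is nonnegative and monotone in $A$. The expectation is at most $\min(M\theta,N)$, so $\Phi(A)\le1+N\ln M$.

Removing $a$ lowers $\mathrm{rk}\,A[\theta]$ exactly when the key of $a$ is at most $\theta$ and its ends are not connected in $(A-a)[\theta]$. Therefore
$$\Phi(A)-\Phi(A-a)=\int_0^1\Pr\big[\text{the ends of }a\text{ are not connected in }(A-a)[\theta]\big]\,d\theta=\Pr[a\in T(A)].$$

At the start of a round, list $A$ as $a_1,a_2,\dots$ with $r_{a_1}\ge r_{a_2}\ge\cdots$, and let $A_k=\{a_k,a_{k+1},\dots\}$. Let $q_k$ be the probability that $a_k$ is the first arc of the list that belongs to $T(A)$. Then $\sum_kq_k=1$. Since $a_k\in T(A)$ implies $a_k\in T(A_k)$, we have $q_k\le\Phi(A_k)-\Phi(A_{k+1})$.

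If $a_k$ is this first arc, the round freezes $a_1,\dots,a_k$ by Lemma 3. Then $\Phi$ falls by at least $q_1+\dots+q_k$. So the expected fall in a round is at least
$$\sum_kq_k(q_1+\dots+q_k)\ge\tfrac12\Big(\sum_kq_k\Big)^2=\tfrac12 .$$
There are at most $M$ rounds, and summing over them gives the claim. □

*Proof of the number of augmentations in ScalingAlgorithm.* We show that there are $O(\nu\log\mu)$ phases and augmentations in total. Let $k_l$ be the number of active nodes in phase $l$. In every phase $\Delta\le2\tau^*$, so $k_l\ge1$ by (7).

The value $z_v^*$ is fixed as long as $v$ exists, and $\Delta$ at least halves between phases. So $O(\log\mu)$ phases after $v$ is first active, we have $|z_v^*|\ge(\mu+2)\nu\Delta$ if $v$ still exists. By Lemma 7, that phase produces a flow with $|z_v|\ge\mu\nu\Delta$. Some arc at $v$ then carries at least $\nu\Delta$, and $v$ is contracted.

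Fewer than $2\nu$ nodes are ever created. Hence $\sum_lk_l=O(\nu\log\mu)$, which also bounds the number of phases.

It remains to bound $D$ in Lemma 8. If phase $l$ sets $\Delta=2\tau^*$, then $\tau>\tau^*$. So the zero flow is already $\Delta$-optimal, and $D\le2(k_l+1)\Delta$. Otherwise the input comes from a $2\Delta$-optimal flow by contractions, and $D\le4(k_{l-1}+1)\Delta$. Thus phase $l$ makes $O(k_l+k_{l-1})$ augmentations, where $k_0=0$. □

*Proof of the time bound for InitialSolution.* We store $\exp(\pi_v)$, $\exp(c_a^\pi)$ and $\Lambda=\exp(\lambda)$, taking $\pi=0$ at one node of each tree. Each is a product of $O(N)$ rates and inverse rates.

The inequality $k\eta\le c_a^\pi$ is equivalent to $\Lambda^k\le\exp(c_a^\pi)^{4N^3}$. After Step 3, only integers $|k|\le4N^4$ matter. So binary search and repeated squaring find each rounded cost in $O(\log^2N)$ operations on numbers of polynomial length. Only the frozen integral flow values pass from one round to the next.

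Loose arcs are found from the strongly connected components of $E$. A round therefore takes $O(\log M)$ calls of Fact A, with integers bounded by $(mW)^{O(1)}$, and $O(M\log^2M)$ other operations in expectation. The final Bellman–Ford computation takes $O(NM)$ time.

InitialSolution calls SampleAndFreeze $O(\log(nW))$ times, with $N=n+1$ and $M=O(m\log(nW))$. By the first part, its expected time is $mn\log^{O(1)}(mW)$. □

*Proof of the time bound for ScalingAlgorithm.* At any time, at most $n$ nodes contain a buyer or a good, and they include all elastic nodes. Every other node is an uncontracted segment node, whose two arcs lead to such nodes. A search can pass its initial value to its neighbours, bypass it with at most two shortcut arcs, and fill in its value afterwards. So a search takes $O(\mu+n\log n)$ time. By the second part, there are $O(\nu\log\mu)$ searches.

Each $\phi_c$ is the upper envelope of at most $2n+2$ lines. Each line is inserted once and deleted at most once. By Fact B, all the values $\tau_c$ are maintained in $O(\nu n\log^2n)$ time. Scanning them after each contraction costs $O(\nu^2)$ in total. Bellman–Ford takes $O(\nu\mu)$ time, and Step 4 takes $O(mn\log m)$. The total is
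$$O\big(\nu(\mu+n\log n)\log\mu\big).\tag{8}$$

Rates, stored labels and values of $\Gamma$ are products of polynomially many input rates and their inverses. Weights are sums of such products, and supplies are sums of input supplies. The value $\tau^*$ is determined by at most two lines with coefficients formed from these. Each $\Delta$ is an earlier value of $2\tau^*$ halved $O(\nu\log\mu)$ times. Each flow value is a signed sum of $O(\nu\log\mu)$ values of $\Delta$. Thus all numbers have polynomial length. □

*Proof of (a), (b) and (c).* For (a), run InitialSolution, apply Lemma 5(a), and use (8) with $\nu=n$ and $\mu=m$. For (c), apply Lemma 5(b) and use (8) with $\nu=n+m$ and $\mu=2m$.

For (b), put $\delta=\epsilon W/(4m)$, $e_i'=\lceil e_i/\delta\rceil$ and $t'_s=\lceil t_s/\delta\rceil$. These integers are $O(m/\epsilon)$ and are found by binary search. The rounded market satisfies $\sum_{s\in S_i}t'_s\ge e'_i$ and has total money $O(m/\epsilon)$. Compute its equilibrium $(p',x')$ by (a), and return
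$$p=\delta p',\qquad x_s=t_sx_s'/t_s' .$$
A segment is empty or full in $x$ exactly when it is so in $x'$, so (1) and (2) hold. Also $0\le\delta x'_s-x_s\le\delta$, and $x_s\le\delta e_i'<2W$. The total error in (3) and (4) is at most $(2m+n)\delta\le\epsilon W$. □

## 3. Conclusion and Open Problems

For integral money and budgets with $W$ polynomial in $m$, an exact equilibrium under spending constraint utilities can be computed in $\tilde O(mn)$ expected operations, whatever the size of the utilities. For arbitrary rational data, the exact and multi-segment problems posed in[4] can both be solved within the time that[4] needs for $\epsilon=1/m$.

One open problem is to remove $\log W$ from Theorem 10(a), which would make it strongly polynomial. This dependence comes only from the initial solution. Another is to choose the forests in SampleAndFreeze deterministically while keeping $\tilde O(n)$ rounds.
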